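# Returns to Scale with Many Inputs: Minimax Rates and Oracle Efficiency for the Link in Homothetically Separable Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $E(Y\mid V,Z,W)=H[V+g(Z),W]$, the logarithmic form of a homothetically separable regression. The function $g$ has $d$ arguments and Hölder smoothness $s$. The link $H$ has $D$ arguments and smoothness $p>1$, and its slope, which measures returns to scale, is bounded away from zero. We assume sub-Gaussian errors and a regressor density that is known or sufficiently smooth, and is positive on a box wide enough in $V$ to permit matching. Up to logarithms, the minimax rate for $H$ is
$$n^{-p/(2p+D)}+n^{-ps/(2s+d)}+n^{-4s/(4s+d)}.$$
The last term disappears if the errors are independent of the regressors, with unknown distribution, and returns to scale are bounded away from being constant. When the first term strictly dominates, we give an estimator that is asymptotically equivalent to local polynomial regression with $g$ known. For example, with no $W$, independent errors and nonconstant returns, oracle efficiency is attainable if $d<s(2p-1)$, and the oracle rate is unattainable in the minimax sense if $d>s(2p-1)$.

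JEL Codes: C14, C25, D24.

Keywords: Generated Regressor; Homothetic Function; Minimax Rate; Oracle Efficiency; Returns to Scale; Unknown Link.

## 1 Introduction

Suppose we observe $n$ independent copies of $Y$ and $X=(V,Z,W)$, where $V$ is a scalar, $Z$ has $d\ge1$ elements, $W$ has $d_W\ge0$ elements, and
$$Y=H[V+g(Z),W]+\varepsilon,\qquad E(\varepsilon\mid X)=0. \tag{1}$$
Both $g$ and $H$ are unknown. Put $D=d_W+1$, and let $\partial$ denote differentiation in the first argument of $H$. Equation (1) is the conditional mean case of the model of Lewbel and Linton (2007), written in logarithms.

If $Y$ is log output, $V$ is the log of one input and $Z$ holds the ratios of other inputs to it, then (1) is a homothetically separable production function. Here $g$ describes the isoquants and $\partial H$ is the elasticity of scale. If $Y$ is binary, (1) is a threshold crossing model of the kind studied by Matzkin (1992), and $H$ is the distribution function of the latent error.

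Lewbel and Linton show that $g$ can be estimated as well as if $H$ were known. We ask the converse question, which is where the curse of dimensionality arises: each additional input in the group gives $g$ another argument and gives $H$ none. Their distribution theory evaluates $H$ at the estimated index, so it delivers the slower of the two rates, and it gives an oracle property for $H$ when $D>d$. That condition excludes every homothetic production function without $W$.

Let $H$ and $g$ have smoothness $p>1$ and $s>0$. For $j=0$ (the link) and $j=1$ (its slope), define
$$r_j^B=n^{-(p-j)/(2p+D)}+n^{-(p-j)s/(2s+d)},\qquad r_j^A=r_j^B+q,\qquad q=n^{-4s/(4s+d)}. \tag{2}$$
Our Assumption A requires sub-Gaussian errors, a slope bounded away from zero, a rectangular support wide enough for matching, and a regressor density that is known or sufficiently smooth. Under it, the minimax rate for $\partial^jH$ is $r_j^A$ up to logarithms. Assumption B adds that the errors are independent of $X$ and that returns to scale are bounded away from being constant. The minimax rate is then $r_j^B$ up to logarithms.

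The first term in (2) is the rate with $g$ known. The second is a limit of resolution: if $g$ can only be learned to within $\delta$, then no procedure can locate ripples in $H$ whose wavelength is somewhat shorter than $\delta$. The term $q$ is the cost of learning the mean square of the first stage error, and Assumption B removes it.

Take $j=0$ and no $W$. Under A and B, we obtain full oracle efficiency when $d<s(2p-1)$. Under A alone we also need $d<4s(p+1)/p$. Neither bound can be raised. For $p=s=6$ the two bounds are $66$ and $28$. Under A and B the exponent of the minimax rate tends to $1/2$ as $p$ grows, whatever $d$ and $s$ are, while under A alone it never exceeds $4s/(4s+d)$.

Horowitz (2001) and Jacho-Chávez, Lewbel and Linton (2010) estimate additive models with an unknown link. Horowitz and Mammen (2007) obtain optimal rates when the link and the components are univariate and equally smooth. They ask whether each function keeps its own rate when the classes differ in complexity. Our results answer this for the link in (1): it does so up to a threshold, and not beyond. Juditsky, Lepski and Tsybakov (2009) give minimax rates for a composite function as a whole, rather than for its outer part.

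Estimating $H$ is a regression on a generated covariate. The expansion of Mammen, Rothe and Schienle (2012) for such regressions has a term linear in the first stage error $\delta$, and a remainder that includes $\delta^2$ divided by the bandwidth. Wu, Bonvini, Kennedy, Brand and Xie (2026) study debiased estimators and leave minimax lower bounds open. Those papers treat general covariates. We exploit the additive regressor $V$, and under Assumption B we reduce the effect of the first stage to $\delta^p$ plus the product of $\delta$ with the error in the regressor density.

Several of our tools are borrowed. The first stage is a version of Lewbel and Linton's matching. Expansions in a small measurement error go back at least to Chesher (1991), and the recursion (4) appears in Evdokimov and Zeleneev (2026). Wang (2004) and Schennach and Hu (2013) use features of the outcome distribution beyond its mean to identify measurement error models. Bigot and Gadat (2010) treat random shifts of a curve as a deconvolution problem. The rate $q$ comes from the theory of integral functionals; see Bickel and Ritov (1988), Birgé and Massart (1995) and Kerkyacharian and Picard (1996). Lemma 6 is a standard type of result in statistical mechanics (Kotecký and Preiss 1986, Dobrushin 1996).

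## 2 Informal Description of the Estimators

Take an estimate $\hat g$ with $\int\hat g=\int g=0$, and set $\hat T=V+\hat g(Z)$ and $U=g-\hat g$. The true index is $\hat T+U(Z)$. For each $z$, passing from $V$ to $\hat T$ is a translation. So if we weight observations by the reciprocal of the density of $X$, then $(\hat T,W)$ becomes independent of $Z$ in the region of interest. The first stage error is thereby turned into a Berkson measurement error. A weighted regression of $Y$ on $(\hat T,W)$ estimates the blurred link
$$M(t,w)=\int H(t+u,w)\,\mu(du), \tag{3}$$
where $\mu$ is the law of $U(Z)$ when $Z$ is uniform. If $|U|\le\delta$, then $H$ can be recovered to within order $\delta^p$ from $M$ and finitely many moments $m_k$ of $\mu$.

It remains to learn these moments. With independent errors, the weighted variance of $Y$ at $(t,w)$ is approximately $\operatorname{var}(\varepsilon)+m_2[\partial H(t,w)]^2$. Comparing two regions with different slopes eliminates $\operatorname{var}(\varepsilon)$ and reveals $m_2$. Higher cumulants reveal the higher moments in the same way. No smoothing in $z$ is involved, so $d$ plays no role in this step.

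Without independence, unknown heteroskedasticity can mimic the first stage error. We then estimate $m_2$ and $m_3$ from products of residuals at nearby values of $Z$, which costs $q$.

## 3 Identification

Let $\ell$ be the largest integer below $p$. The class $\Sigma(p,L)$ consists of functions whose partial derivatives of order at most $\ell$ are bounded by $L$, with those of order $\ell$ Hölder continuous with exponent $p-\ell$ and constant $L$. Write $c=(t,w)$, $\mathcal C_r=[-r,r]\times[0,1]^{d_W}$ and $\alpha=s/(2s+d)$.

**ASSUMPTION A.**

*A1. $X$ has a density $f$ on $[-5,5]\times[0,1]^d\times[0,1]^{d_W}$, with $1/L\le f\le L$.*

*A2. $g$ belongs to the set $\mathcal G$ of functions in $\Sigma(s,L)$ with $|g|\le1$ and $\int g(z)dz=0$.*

*A3. $H$ belongs to the set $\mathcal H$ of functions in $\Sigma(p,L)$ on $\mathcal C_6$ with $\partial H\ge1/L$.*

*A4. $E(\varepsilon\mid X)=0$ and $E[\exp(\varepsilon^2/L^2)\mid X]\le2$.*

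*A5. Either $f$ is known and continuous, or $f\in\Sigma(\beta,L)$ where $\alpha_f=\beta/(2\beta+d+D)$ satisfies $\alpha_f\ge\alpha$ and $\alpha+\alpha_f>p/(2p+D)$.*

**ASSUMPTION B.**

*B1. $\varepsilon$ is independent of $X$.*

*B2. $\max_{\mathcal C_1}\partial H-\min_{\mathcal C_1}\partial H\ge1/L$.*

The numerical ranges ensure that the index values of interest can be reached from every $z$. Condition A5 holds for all large enough $\beta$. Without $W$, condition B2 says that the technology is homothetic but not homogeneous.

Fix an infinitely differentiable probability density $\varpi$ supported in $[-1,1]$, and define, for $|x|\le4$,
$$\Phi(x)=\iint H(t+x,w)\varpi(t)\,dt\,dw .$$
Moving $x$ into $\varpi$ shows that $\Phi$ has bounded derivatives of every order. Also $\Phi'\ge1/L$. For $|u|\le2$, integrating the regression function against $\varpi(v-u)\,dv\,dw$ gives $\Phi[u+g(z)]$. This matches $\Phi[g(0)]$ only at $u=g(0)-g(z)$, so $g$ and then $H$ are identified.

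We need a version of this conclusion when $g$ is only known approximately. Let $\mathcal U$ be the set of mean zero distributions on $[-\delta,\delta]$, where $\delta\le1/2$. For $\mu\in\mathcal U$ with moments $m_k$, define $a_0(\mu)=1$ and
$$\sum_{i+k=r}a_i(\mu)\,m_k/k!=0,\qquad r\ge1. \tag{4}$$
Then $a_1=0$, and $a_k$ is a polynomial in $m_2,\dots,m_k$ with $a_k=O(\delta^k)$.

**LEMMA 1.** *Let $H\in\mathcal H$ and $\mu\in\mathcal U$, and define $M$ by (3). For $j=0,1$, uniformly on $\mathcal C_2$,*
$$\partial^jH=\sum_{k=0}^{\ell-j}a_k(\mu)\,\partial^{j+k}M+O(\delta^{p-j}). \tag{5}$$

PROOF OF LEMMA 1. Taylor's theorem gives
$$\partial^{j+k}M=\sum_{i\le\ell-j-k}m_i\,\partial^{j+k+i}H/i!+O(\delta^{p-j-k}).$$
Multiply by $a_k$, sum over $k$, and use (4). ■

## 4 Estimation

We split the sample into six equal blocks: one for $f$, one for $g$, one for $M$, and three for the moments. Since this affects only constants, we write $n$ for the size of a block. Minimizations are carried out to within $1/n$ over countable dense sets, which settles measurability.

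For $1/h$ an integer, let $\Pi_h$ be the orthogonal projection of $L^2([0,1]^d)$ onto functions that are polynomials of degree at most $s$ on each cube of the grid with side $h$. Its kernel $\Pi_h(z,z')$ is $O(h^{-d})$, and vanishes unless $z$ and $z'$ share a cube. Hence $\Pi_h$ is bounded in the supremum norm, extends to signed measures, and approximates Hölder functions of order $s$ with uniform error $O(h^s)$.

### 4.1 Matching Based Estimation of $g$

Let $\hat f=f$ if $f$ is known. Otherwise let $\hat f$ be the analogous piecewise polynomial projection of the empirical distribution of $X$, with degree at most $\beta$ and side of order $(\log n/n)^{1/(2\beta+d+D)}$, truncated to $[1/L,L]$. With $h\asymp(\log n/n)^{1/(2s+d)}$, put
$$\hat\Phi(u,z)=\frac1n\sum_i\frac{Y_i\,\varpi(V_i-u)\,\Pi_h(z,Z_i)}{\hat f(X_i)} .$$
Let $\hat u(z)$ minimize $|\hat\Phi(u,z)-\hat\Phi(0,0)|$ over $|u|\le2$. Let $\hat g$ be the element of $\mathcal G$ closest in the supremum norm to $\int\hat u-\hat u$.

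The later steps use known sequences $\delta,\rho\to0$ such that, with probability tending to one,
$$\|\hat g-g\|_\infty\le\delta,\qquad \|\hat f-f\|_\infty\le\rho. \tag{6}$$
By Lemma 2 below, we may take $\delta\asymp(\log n/n)^\alpha$ and $\rho\asymp(\log n/n)^{\alpha_f}$, with $\rho=0$ if $f$ is known.

### 4.2 Estimation of the Blurred Link

Let $K\ge0$ be Lipschitz on $\mathbb R^D$, supported on $[-1,1]^D$ and positive in its interior. Let $P(x)$ list the monomials of degree at most $\ell$, and put $\hat C_i=(\hat T_i,W_i)$.

Given a bandwidth $b$ and a bounded density $\nu$ on $[0,1]^d$, regress $Y_i$ on $P[(\hat C_i-c)/b]$ with weights
$$K[(\hat C_i-c)/b]\,\nu(Z_i)/\hat f(X_i).$$
Let $\hat M^{[k]}_{\nu,b}(c)$ be $k!\,b^{-k}$ times the coefficient of $x_1^k$. It estimates $\partial^kM_\nu(c)$, where $M_\nu(c)=\int H[t+U(z),w]\nu(z)dz$.

Except in Section 5.1 we take $\nu=1$, drop the subscripts, write $\hat M=\hat M^{[0]}$, and set
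$$b=\max\{\delta,(\log n/n)^{1/(2p+D)}\},\qquad e=C_0(b^p+\rho\delta),\qquad \tau=\delta+e .$$
The constant $C_0\ge1$ is large enough that, by Lemma 3, $|\hat M-M|\le e$ on $\mathcal C_2$ with probability tending to one.

### 4.3 Estimation of the Moments and of $H$

Form the residuals $S_i=Y_i-\hat M(\hat C_i)$. For a candidate pair $(\tilde H,\tilde\mu)\in\mathcal H\times\mathcal U$, let $\tilde M$ be given by (3), and put
$$A_{\tilde H}(c,u)=\tilde H(t+u,w)-\hat M(c).$$
We use one of two criteria $Q$.

*Criterion B (independent errors).* Partition $\mathcal C_1$ into a fixed number of boxes $J$, so small that the slope of every member of $\mathcal H$ varies by at most $1/(4L)$ on each. Let $\hat\kappa_{kJ}$ be the $k$th cumulant of the empirical distribution of those $S_i$ with $\hat C_i\in J$, weighted in proportion to $1/\hat f(X_i)$. Let $\kappa_{kJ}(\tilde H,\tilde\mu)$ be the $k$th cumulant of $A_{\tilde H}(c,u)$ when $c$ is uniform on $J$ and $u$ is an independent draw from $\tilde\mu$. Define
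$$Q=\max_{2\le k\le\ell}\ \max_{J,J'}\big|(\hat\kappa_{kJ}-\hat\kappa_{kJ'})-(\kappa_{kJ}-\kappa_{kJ'})\big| .$$

*Criterion A (general errors).* For $r=1,2,3$, let $\Lambda_r$ be the signed measure that places mass $\varpi(\hat T_i)S_i/[n\hat f(X_i)]$ at $Z_i$, for each $i$ in the $r$th of the last three blocks. Take $h\asymp n^{-2/(4s+d)}$, $h_1\asymp h^{2/3}$ and $h_2\asymp h^{3/4}$. Abbreviate $\Pi_{h_1},\Pi_{h_2}$ to $\Pi',\Pi''$, and define
$$\hat\theta_2=\int(\Pi_h\Lambda_1)(\Pi_h\Lambda_2),$$
$$\hat\theta_3=\int(\Pi'\Lambda_1)\big[6(\Pi''\Lambda_2)\Lambda_3-3(\Pi''\Lambda_2)(\Pi''\Lambda_3)-3(\Pi'\Lambda_2)\Lambda_3+(\Pi'\Lambda_2)(\Pi'\Lambda_3)\big].$$
A factor $\Lambda_3$ without a projection means integration against that measure. With $F_{\tilde H}(u)=\int\varpi(t)A_{\tilde H}(c,u)\,dc$, define
$$Q=\max_{k=2,3}\Big|\hat\theta_k-\int F_{\tilde H}^k\,d\tilde\mu\Big| .$$

In either case, call a pair *feasible* if $|\tilde M-\hat M|\le2e$ on $\mathcal C_2$. Let $\hat\mu$ be the second member of a feasible pair that minimizes $Q$, or the point mass at zero if no pair is feasible. Our estimator of $\partial^jH$ is
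$$\hat H^{[j]}(c)=\sum_{k=0}^{\ell-j}a_k(\hat\mu)\,\hat M^{[j+k]}(c). \tag{7}$$

### 4.4 Discussion

Only $\ell-1$ moments of $\hat\mu$ enter (7), and for $p\le2$ no correction is needed. The minimization over pairs is a device for estimating these moments, and we do not study its computational cost. The tuning parameters depend on the constants in Assumption A.

## 5 Distribution Theory

Outside Theorem 3, all probability statements are uniform over the distributions allowed by the assumptions. Our first result permits any first stage and uses no smoothness of $g$.

**THEOREM 1.** *Let A1, A3, A4 and B hold, and let $g$ be measurable with $|g|\le1$ and $\int g=0$. Let $\hat g$ and $\hat f$ be any estimators from an independent sample that satisfy (6), with $\int\hat g=0$ and $1/L\le\hat f\le L$. Using Criterion B, for $j=0,1$,*
$$\sup_{\mathcal C_1}|\hat H^{[j]}-\partial^jH|=O_p(b^{p-j}+b^{-j}\rho\delta).$$
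*In particular, the error in $H$ is $O_p[(\log n/n)^{p/(2p+D)}+\delta^p+\rho\delta]$.*

The next result shows that the power $p$ cannot be improved. It also covers the elasticity of scale at a given output level,
$$\mathcal E(y,w)=\partial H[H^{-1}(y,w),w],$$
which does not depend on how $g$ is normalized.

**THEOREM 2.** *Let $L$ be sufficiently large and $j\in\{0,1\}$. Let $(\mathcal P,r)$ be either the class defined by Assumption A with $r=r_j^A$, or the class defined by Assumptions A and B with $r=r_j^B$.*

*(a) With the corresponding criterion, $\sup_{\mathcal C_1}|\hat H^{[j]}-\partial^jH|=O_p[(\log n)^{p/2}r]$.*

*(b) For every $c_0\in\mathcal C_1$ there is a constant $C$ such that*
$$\liminf_{n\to\infty}\ \inf_{\hat\vartheta}\ \sup_{\mathcal P}\ \Pr\Big(|\hat\vartheta-\partial^jH(c_0)|\ge\frac{r}{C(\log n)^{4p}}\Big)>0,$$
*where the infimum is over all estimators. This remains true when $X$ is known to be uniform, and when in addition $Y$ is binary (first class) or $\varepsilon$ is standard normal (second class).*

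*(c) The upper and lower bounds for $j=1$ also hold for estimation of $\mathcal E(y,w)$, in the supremum norm over $w$ and $y\in H([-\frac12,\frac12],w)$.*

### 5.1 Efficiency

Fix $c_0=(t_0,w_0)$ in the interior of $\mathcal C_1$ and a bandwidth $b_0\asymp n^{-1/(2p+D)}$. Let $\bar H^{[j]}$ be the infeasible local polynomial estimator of $\partial^jH(c_0)$. It regresses $Y_i$ on the true $C_i=(V_i+g(Z_i),W_i)$, using all $n$ observations, degree $\ell$, kernel $K$ and bandwidth $b_0$.

To match it, compute $\hat f$, $\hat g$ and $\hat\mu$ from $\lfloor n/\log n\rfloor$ observations. Let $\nu(z)$ be the density proportional to $\hat f[t_0-\hat g(z),z,w_0]$, and let $b_1=b_0\log n$. From the remaining observations compute
$$\check H^{[j]}=\sum_{k=0}^{\ell-j}a_k(\hat\mu)\hat M^{[j+k]}_{1,b_1}(c_0)+\hat M^{[j]}_{\nu,b_0}(c_0)-\hat M^{[j]}_{\nu,b_1}(c_0). \tag{8}$$
The first part is an oversmoothed version of (7). The second restores the fine detail, using weights that are nearly constant close to $c_0$.

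**THEOREM 3.** *Fix a distribution satisfying Assumption A, let $j\in\{0,1\}$, and suppose that*
$$d<s(2p+D-2). \tag{9}$$
*Suppose also that either Assumption B holds and Criterion B is used, or Criterion A is used and*
$$d<4s(p+D+j)/(p-j). \tag{10}$$
*Then $\check H^{[j]}-\bar H^{[j]}=o_p(n^{-(p-j)/(2p+D)})$.*

The feasible estimator therefore has the oracle's first order bias, variance and limiting distribution. Conditions (9) and (10) say that the first term of (2) strictly dominates the others. If (9) is reversed, Theorem 2(b) shows that the minimax rate is slower than the oracle's by a power of $n$ in both classes. If (10) is reversed, the same holds in the class defined by Assumption A.

## 6 Extensions and Conclusions

Under our assumptions, returns to scale can be estimated with oracle efficiency even when the isoquants are estimated very slowly, and (9) and (10) give the limits of this property.

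The proof of Theorem 1 uses no structure on $z$. The cube may be replaced by any probability space, with $f$ a density relative to the corresponding product measure and with $g$ and $\hat g$ centered under the new measure. Taking this measure to be the law of $Z$ makes $f$ the conditional density of $(V,W)$ given $Z$. That density is known when there is no $W$ and $V$ is assigned by experiment.

We have not determined the exact logarithmic factors, or efficiency at equality in (9) and (10). Nor have we found the minimax rate when A5 fails, or when B1 holds without B2.

## 7 Appendix

Constants in $O(\cdot)$ depend only on $p,s,\beta,d,d_W,L$ and the fixed kernels and tuning constants. Throughout, $n$ is large.

### 7.1 Upper Bounds

**LEMMA 2.** *Under Assumption A, the estimators of Section 4.1 satisfy (6) with the stated $\delta$ and $\rho$.*

PROOF. The bound for $\hat f$ follows from the approximation property of the projection and Bernstein's inequality for its coefficients. Given $\hat f$,
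$$E\hat\Phi(u,z)=\Pi_h\{\Phi[u+g(\cdot)]\}(z)+O(\rho)=\Phi[u+g(z)]+O(h^s+\rho),$$
because $\Phi$ is smooth. On each cube, $\hat\Phi$ is a polynomial in $z$ whose coefficients are Lipschitz in $u$. Bernstein's inequality, with a union bound over cubes and a polynomially fine grid in $u$, bounds $|\hat\Phi-E\hat\Phi|$ uniformly by $O[(\log n/nh^d)^{1/2}]$ with probability tending to one.

The total error is $O[(\log n/n)^\alpha]$, since $\alpha_f\ge\alpha$. As $\Phi'\ge1/L$, the match $\hat u(z)$ is within this order of $g(0)-g(z)$. Centering and projection onto $\mathcal G$ change only the constant. ■

From now on we condition on $\hat f$ and $\hat g$ satisfying (6), so that $\mu\in\mathcal U$. For any function $\varphi$ vanishing outside $|t|\le3$, the substitution $t=v+\hat g(z)$ gives
$$E[\varphi(\hat C,Z)/\hat f(X)]=\iint\varphi(c,z)[1+O(\rho)]\,dc\,dz. \tag{11}$$

**LEMMA 3.** *Let $b\to0$ be any bandwidth with $\lambda_b=(\log n/nb^D)^{1/2}\to0$. With probability tending to one, for $0\le k\le\ell$,*
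$$\sup_{\mathcal C_2}b^k|\hat M^{[k]}_{\nu,b}-\partial^kM_\nu|=O(b^p+\lambda_b+\rho\delta).$$

PROOF. Divide the normal equations by $nb^D$. By (11), and Bernstein's inequality on a polynomially fine grid in $c$, the Gram matrix is uniformly $\Gamma(c)+O(\rho+\lambda_b)$. Here $\Gamma(c)=\int KPP^\top dx$, integrated over those $x$ for which the $w$ component of $c+bx$ lies in $[0,1]^{d_W}$. This set contains an orthant of the support of $K$, so $\Gamma(c)^{-1}$ is bounded.

Subtract from $Y_i$ the degree $\ell$ Taylor polynomial of $M_\nu$ about $c$. What remains is
$$\varepsilon_i+\{H[\hat T_i+U(Z_i),W_i]-M_\nu(\hat C_i)\}+R_{M_\nu}(\hat C_i), \tag{12}$$
where $R_{M_\nu}$ is the Taylor remainder. The first term contributes $O(\lambda_b)$ to the normal equations. The second is $O(\delta)$ and integrates to zero against $\nu(z)dz$. By (11) its contribution has mean $O(\rho\delta)$, and its fluctuation is $O(\delta\lambda_b)$. The third contributes $O(b^p)$. ■

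With the bandwidth of Section 4.2 we have $\lambda_b\le b^p$. We now also condition on $\hat M$ satisfying $|\hat M-M|\le e$ on $\mathcal C_2$. The true pair $(H,\mu)$ is then feasible, and every feasible pair satisfies
$$A_{\tilde H}(c,u)=O(\tau)\qquad\text{for } c\in\mathcal C_1,\ |u|\le\delta. \tag{13}$$

**LEMMA 4.** *Under the conditions of Theorem 1, Criterion B satisfies $Q(H,\mu)=O_p(n^{-1/2}+\rho\tau^2)$. Under Assumption A, Criterion A satisfies $Q(H,\mu)=O_p(n^{-1/2}+\rho\tau^2+q+\tau q^{3/4})$.*

PROOF. *Criterion B.* The statistic $\hat\kappa_{kJ}$ is a smooth function of finitely many sample means. It is within $O_p(n^{-1/2})$ of the $k$th cumulant of $S=\varepsilon+A_H[\hat C,U(Z)]$ under the law reweighted by $1(\hat C\in J)/\hat f(X)$. The weight depends only on $X$, so under this law $\varepsilon$ keeps its distribution and remains independent of $X$. Cumulants therefore add. By (11) and (13), the cumulant of the second summand is $\kappa_{kJ}(H,\mu)+O(\rho\tau^k)$. The cumulant of $\varepsilon$ cancels between $J$ and $J'$.

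*Criterion A.* Put $\phi(z)=F_H[U(z)]$, so that $\int\phi^k=\int F_H^kd\mu$. Since $F_H$ differs from $\Phi$ by a constant and $U\in\Sigma(s,2L)$, the function $\phi$ has bounded Hölder norm of order $s$. Also $\phi=O(\tau)$.

By (11), $E\Lambda_r$ has density $\phi+O(\rho\tau)$. The statistics $\hat\theta_k$ are multilinear in independent measures. Their means are therefore within $O(\rho\tau^2)$ of the values $\theta_k^*$ obtained by replacing each $\Lambda_r$ with $\phi$. Expanding the powers verifies that
$$\int\phi^2-\theta_2^*=\int(\phi-\Pi_h\phi)^2=O(q),$$
$$\int\phi^3-\theta_3^*=\int(\phi-\Pi'\phi)^3+3\int(\Pi'\phi)(\phi-\Pi''\phi)^2=O(q+\tau q^{3/4}).$$

For the variances, note that $\varpi(\hat T)S/\hat f(X)$ has bounded second moment given $Z$. The two-sample Hoeffding decomposition gives $\operatorname{var}\hat\theta_2=O(n^{-1}+n^{-2}h^{-d})$. Each term of $\hat\theta_3$ is a three-sample U-statistic whose kernel in $(z_1,z_2,z_3)$ is at most a constant times
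$$(h_1h')^{-d}\,1(|z_1-z_3|_\infty\le2h_1,\ |z_2-z_3|_\infty\le h'),\qquad h'\in\{h_1,h_2\}.$$
Integrating out two arguments leaves a bounded function. Integrating out one leaves a function with second moment $O(h_2^{-d})$. The full kernel has second moment $O[(h_1h_2)^{-d}]$. Hence
$$\operatorname{var}\hat\theta_3=O[n^{-1}+n^{-2}h_2^{-d}+n^{-3}(h_1h_2)^{-d}].$$
Finally, $h^{-d}\asymp n^2q^2\le n^2$, so $(h_1h_2)^{-d}\asymp h^{-17d/12}=O(n^{5/6}h^{-d})$. Both variances are $O(n^{-1}+q^2)$. ■

**LEMMA 5.** *For a feasible pair $(\tilde H,\tilde\mu)$, let $\Delta_k=m_k(\mu)-m_k(\tilde\mu)$ and $\Delta=\max_{k\le\ell}|\Delta_k|$. Under B2 and Criterion B,*
$$\Delta=O[Q(H,\mu)+Q(\tilde H,\tilde\mu)+\delta^p+\tau e].$$
*With Criterion A the same bound holds without B2, after adding $\delta^4$.*

PROOF. We have $\Delta_1=0$, so suppose $\ell\ge2$. The function $M-\tilde M$ is bounded by $3e$ on $\mathcal C_2$ and has bounded Hölder norm. Its Taylor polynomial in $t$, on an interval of length $\delta$, is therefore $O(e+\delta^p)=O(e)$. All norms on polynomials of degree $\ell$ are equivalent, so $\delta^k\partial^k(M-\tilde M)=O(e)$ on $\mathcal C_{3/2}$. Applying Lemma 1 to both pairs gives
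$$H-\tilde H=O(e+\Delta)\quad\text{on }\mathcal C_{3/2}. \tag{14}$$

For Criterion B, let $G_k(u)$ be the average of $A_H(c,u)^k$ over $c\in J$, and let $\gamma_k$ be the average of $(\partial H)^k$ over $J$. For Criterion A, let $G_k=F_H^k$ and $\gamma_k=\Phi'(0)^k$. Define $\tilde G_k$ in the same way from $\tilde H$.

Each $G_k$ has bounded Hölder norm of order $p$. By the product rule and (13), $G_k^{(i)}(0)=O(\tau)$ for $i<k$, and $G_k^{(k)}(0)=k!\gamma_k+O(\tau)$. By (13) and (14), for $|u|\le\delta$ the difference $G_k-\tilde G_k$ is $O(e+\Delta)$ when $k=1$, and $O[\tau(e+\Delta)]$ when $k\ge2$. Expanding $G_k$ about zero yields, for $2\le k\le\ell$,
$$\int G_kd\mu-\int\tilde G_kd\tilde\mu=\gamma_k\Delta_k+O\Big[\sum_{k<i\le\ell}|\Delta_i|+\tau(e+\Delta)+\delta^p\Big]. \tag{15}$$
For $k=1$ the left side is $O(e+\Delta)$.

A cumulant equals the corresponding moment plus a combination of products of at least two lower moments. These moments are $O(\tau)$, and they differ between the two pairs by $O(e+\Delta)$. So (15) also holds with $\kappa_{kJ}(H,\mu)-\kappa_{kJ}(\tilde H,\tilde\mu)$ on the left.

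By B2 there are boxes $J,J'$ with $\min_J\partial H-\max_{J'}\partial H\ge1/(2L)$. Their values of $\gamma_k$ differ by at least $(2L)^{-k}$. Subtracting the two versions of (15) gives
$$|\Delta_k|=O\Big[Q(H,\mu)+Q(\tilde H,\tilde\mu)+\sum_{k<i\le\ell}|\Delta_i|+\tau(e+\Delta)+\delta^p\Big].$$
Apply this for $k=\ell,\ell-1,\dots,2$ in turn. Since $\tau\to0$, the term $\tau\Delta$ can be absorbed on the left.

For Criterion A, use (15) directly for $k\le\min(3,\ell)$, together with $\gamma_k\ge L^{-k}$ and $|\Delta_i|\le2\delta^4$ for $i\ge4$. ■

PROOF OF THEOREMS 1 AND 2(a). The minimizing pair has criterion value at most $Q(H,\mu)+1/n$. Also $\rho\tau^2=O(\tau e)$, and under Assumption A we have $\delta\le q^{1/4}$. Lemmas 4 and 5 therefore give, for $\hat\mu$,
$$\Delta=O_p(n^{-1/2}+\delta^p+\tau e)\ \text{ (B)},\qquad \Delta=O_p(n^{-1/2}+\delta^p+\tau e+q+q^{3/4}e)\ \text{ (A)}. \tag{16}$$
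By Lemmas 1 and 3, and because $\delta\le b$,
$$\sup_{\mathcal C_1}|\hat H^{[j]}-\partial^jH|=O_p\Big(\sum_k\delta^kb^{-j-k}e+\Delta+\delta^{p-j}\Big)=O_p(b^{-j}e+\Delta).$$
As $n^{-1/2}\le e$ and $\delta^p\le e$, this proves Theorem 1. Under A5, $\rho\delta=O(b^p)$ and $b^{p-j}=O[(\log n)^{p/2}r_j^B]$, which proves Theorem 2(a). ■

### 7.2 Oracle Efficiency

PROOF OF THEOREM 3. Using $n/\log n$ observations changes the preliminary bounds only by logarithmic factors. By the strict inequalities in (9), (10) and A5, and by (16), each of
$$\delta/b_0,\qquad \rho,\qquad \rho\delta/b_0^p,\qquad \Delta/b_0^{p-j}$$
is bounded in probability by a negative power of $n$.

Let $K_j$ be $j!$ times the entry of $\Gamma(c_0)^{-1}PK$ that corresponds to $x_1^j$. For a function $\varphi$ with Taylor remainder $R_\varphi$ about $c_0$, put $\mathcal B_b(\varphi)=\int K_j(x)R_\varphi(c_0+bx)dx$. Take $b\in\{b_0,b_1\}$ and $\nu'\in\{1,\nu\}$, and let $n'$ be the number of remaining observations. Keeping the leading terms of (12) gives
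$$b^j[\hat M^{[j]}_{\nu',b}(c_0)-\partial^jM_{\nu'}(c_0)]=\mathcal B_b(M_{\nu'})+N_{\nu',b}+o_p(b_0^p), \tag{17}$$
$$N_{\nu',b}=\frac1{n'b^D}\sum_iK_j\Big(\frac{\hat C_i-c_0}b\Big)\frac{\nu'(Z_i)}{\hat f(X_i)}\varepsilon_i .$$
Indeed, the omitted terms are $O_p[(\rho+\lambda_b)(b^p+\lambda_b)+\rho\delta+\delta\lambda_b]$.

Three simplifications are available.

1. The derivatives of order $\ell$ of $M_{\nu'}-H$ are $O(\delta^{p-\ell})$. So $\mathcal B_b(M_{\nu'})=\mathcal B_b(H)+O(\delta^{p-\ell}b^\ell)=\mathcal B_b(H)+o(b_0^p)$.
2. $N_{\nu',b_1}=O_p[(nb_1^D)^{-1/2}]=o_p(b_0^p)$.
3. For $k\ge1$, Lemma 3 gives $a_k(\hat\mu)[\hat M_{1,b_1}^{[j+k]}-\partial^{j+k}M]=O_p(\delta^kb_1^{p-j-k})=o_p(b_0^{p-j})$.

By Lemma 1 and (17), the sum in (8) is thus $\partial^jH(c_0)+b_1^{-j}\mathcal B_{b_1}(H)+o_p(b_0^{p-j})$. The bias term cancels against that of the last term in (8), as does $\partial^jM_\nu(c_0)$ between the last two terms. This leaves
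$$b_0^j[\check H^{[j]}-\partial^jH(c_0)]=\mathcal B_{b_0}(H)+N_{\nu,b_0}+o_p(b_0^p).$$

The density $f_C(t,w)=\int f[t-g(z),z,w]dz$ of $C_i$ is continuous and positive at $c_0$. Hence the oracle has the same expansion, with $N_{\nu,b_0}$ replaced by
$$\bar N=\frac{1}{nb_0^Df_C(c_0)}\sum_{i=1}^nK_j\Big(\frac{C_i-c_0}{b_0}\Big)\varepsilon_i .$$
On the kernel windows, $\nu(Z_i)/\hat f(X_i)\to1/f_C(c_0)$ uniformly, by the continuity of $f$. Moreover $K_j$ is Lipschitz, $|\hat C_i-C_i|\le\delta=o(b_0)$, and $n'/n\to1$. The preliminary observations contribute $o_p(b_0^p)$ to $\bar N$. The rest of $N_{\nu,b_0}-\bar N$ has conditional mean zero and variance $o(1/nb_0^D)=o(b_0^{2p})$. ■

### 7.3 Lower Bounds

**LEMMA 6.** *Let $\mathcal X_1,\dots,\mathcal X_N$ be complex random variables, each a function of a subset of a family of independent variables. Join two indices when their subsets intersect, and suppose the resulting graph has degree at most $k_0\ge1$. If $\|\mathcal X_i-1\|_{L^{k_0+1}}\le\epsilon_0=(3k_0^22^{k_0+1})^{-1}$ for every $i$, then $2^{-N}\le|E\prod_i\mathcal X_i|\le2^N$.*

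PROOF. Put $\mathcal Z(S)=E\prod_{i\in S}\mathcal X_i$ and $\mathcal W(\gamma)=E\prod_{i\in\gamma}(\mathcal X_i-1)$. Color the graph with $k_0+1$ colors. Hölder's inequality across colors and independence within colors give $|\mathcal W(\gamma)|\le\epsilon_0^{|\gamma|}$.

Fix $i\in S$. Expand $\prod_{k\in S}[1+(\mathcal X_k-1)]$ over subsets of $S$, and sort the subsets by their connected component $\gamma$ containing $i$. With $\gamma^+$ denoting $\gamma$ and its neighbors,
$$\mathcal Z(S)=\mathcal Z(S\setminus i)+\sum_{\gamma\ni i}\mathcal W(\gamma)\,\mathcal Z(S\setminus\gamma^+).$$
We claim that $|\mathcal Z(S)-\mathcal Z(S\setminus i)|\le\frac12|\mathcal Z(S\setminus i)|$, and argue by induction on $|S|$. The claim for smaller sets gives $|\mathcal Z(S\setminus\gamma^+)|\le2^{(k_0+1)|\gamma|}|\mathcal Z(S\setminus i)|$. A connected set of size $k$ containing $i$ is traced by a walk of length $2k-2$, so there are at most $k_0^{2k}$ of them. The sum is therefore at most $\sum_{k\ge1}3^{-k}|\mathcal Z(S\setminus i)|$, which proves the claim. The lemma follows from $\mathcal Z(\emptyset)=1$. ■

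PROOF OF THEOREM 2(b). Let $X$ be uniform. It suffices to find two priors, each giving mass $1-o(1)$ to the class, whose mixture distributions are within $1/2$ in total variation and whose target values are separated with probability tending to one. Every estimator then errs by half the separation with probability at least $1/4-o(1)$; see Tsybakov (2009, Section 2.7.4).

We treat the three terms of (2) in turn. Let $H_0(t)=\frac12+\frac14\tanh t$, which satisfies A3 and B2 with slack when $L$ is large. Steps 1 and 2 cover binary outcomes and standard normal errors together.

**Step 1: the oracle term.** As in Stone (1980), take $g=0$, $b=n^{-1/(2p+D)}$, and the two links $H_0\pm\epsilon b^p\varphi[(c-c_0)/b]$. Here $\varphi$ is smooth with compact support, $\partial^j\varphi(0)\ne0$, and $\varphi(0)=0$ if $j=1$. The Kullback–Leibler divergence is $O(\epsilon^2)$. For a small constant $\epsilon$ this gives the bound $n^{-(p-j)/(2p+D)}$.

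**Step 2: the resolution term.** Take $h\asymp n^{-1/(2s+d)}$ with $1/h$ an integer, and put
$$\sigma=h^s/(\log n)^2,\qquad \omega=(\log n)^2/\sigma .$$
Let $\psi\ge0$ be smooth and supported in $(-1,1)^d$, with $\sum_{k\in\mathbb Z^d}\psi(x-k)=1$. Let $\xi_k$, for $k\in\{0,\dots,1/h\}^d$, be independent standard normal variables, and set
$$G_\xi(z)=\sum_k\xi_k\psi(z/h-k).$$
On a cube $J$ of the grid, $G_\xi$ depends only on the vector $\xi_J$ of its $2^d$ corner values. For real $u$ define
$$H_u(t)=H_0(t)+\omega^{-p}\cos[\omega(t-t_0+\sigma u)-j\pi/2].$$
Let $\mathbb P_u$ be the law of the sample under $(H_u,\sigma G_\xi)$, averaged over $\xi$. Its likelihood $\mathcal L(u)$ is periodic in $u$, with period $T=2\pi/(\log n)^2$. We show that $\mathcal L$ is almost constant, because its logarithm extends analytically to a strip much wider than $T$.

*Analytic continuation.* Let $\lambda(y,r)$ be $-(y-r)^2/2$ in the normal case and $y\log r+(1-y)\log(1-r)$ in the binary case. Adding $u$ to every $\xi_k$ adds $u$ to $G_\xi$. This change of variables gives, up to a factor free of $u$,
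$$\mathcal L(u)=E_\xi\Big[\prod_ke^{u\xi_k-u^2/2}\prod_ie^{\lambda(Y_i,R_i(\xi,u))}\Big], \tag{18}$$
$$R_i(\xi,u)=H_0[V_i+\sigma G_\xi(Z_i)-\sigma u]+\omega^{-p}\cos\{\omega[V_i+\sigma G_\xi(Z_i)-t_0]-j\pi/2\}.$$
The oscillating term no longer contains $u$. For complex $|u|\le1$, every $R_i$ lies in the rectangle $\frac18\le\operatorname{Re}r\le\frac78$, $|\operatorname{Im}r|\le1$. On this rectangle $\lambda$ is holomorphic in $r$ with bounded second derivative. So (18) is holomorphic for $|u|<1$.

*Each cube has little effect.* Draw the data from $\mathbb P_0$, with latent vector $\xi^*$. Put $R_i^*=R_i(\xi^*,0)$ and
$$S_J(\xi,u)=\sum_{Z_i\in J}[\lambda(Y_i,R_i(\xi,u))-\lambda(Y_i,R_i^*)].$$
We claim that, with probability tending to one, simultaneously for all $J$, all $\xi$ and all $|u|\le1$,
$$S_J(\xi,u)=O[(1+|\xi_J|^2)/\log n]. \tag{19}$$

With probability tending to one, $\max_k|\xi_k^*|=O(\sqrt{\log n})$ and every cube contains $O(m)$ observations, where $m=nh^d$ satisfies $m\sigma^2\asymp(\log n)^{-4}$. Since $\omega^{-p}\le\sigma$, we then have $|R_i-R_i^*|=O[\sigma(|\xi_J|+\sqrt{\log n})]$ for $Z_i\in J$.

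Expand $\lambda$ about $R_i^*$. The quadratic remainders sum to $O[m\sigma^2(|\xi_J|^2+\log n)]$. The linear part is $\sum\zeta_i(R_i-R_i^*)$, where the scores $\zeta_i$ are independent, centered and sub-Gaussian given $\xi^*$ and the regressors. Apply the sub-Gaussian tail bound to its real and imaginary parts, with a union bound over the cubes and over a grid of mesh $n^{-2}$ in $\{|\xi_J|\le n,\ |u|\le1\}$. On that grid the linear part is
$$O[\sqrt{m\log n}\ \sigma(|\xi_J|+\sqrt{\log n})].$$
With probability tending to one, $\max_i|\zeta_i|\le\log n$. As $R_i$ has bounded derivatives in $(\xi_J,u)$, the bound extends off the grid. For $|\xi_J|>n$ the linear part is $O(n\log n)$, because $R_i$ is bounded. These estimates prove (19).

*The likelihood has no zeros.* Fix data for which (19) holds. After division by $\prod_ie^{\lambda(Y_i,R_i^*)}$, expression (18) is the expectation of a product of $N=O(n)$ factors, namely $e^{u\xi_k-u^2/2}$ and $e^{S_J}$. Their dependency graph has degree at most $k_0=3^d+2^d$. By (19), the factors $e^{S_J}$ tend to one in $L^{k_0+1}$, uniformly. The other factors are within $\epsilon_0$ of one in that norm when $|u|\le u_0$, for a constant $u_0\in(0,1)$ depending only on $d$.

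Lemma 6 therefore applies. It shows that $\mathcal F(u)=\log[\mathcal L(u)/\mathcal L(0)]$ has a holomorphic branch on $|u|<u_0$, with $\mathcal F(0)=0$ and $\operatorname{Re}\mathcal F\le2N\log2$. The Borel–Carathéodory inequality gives $\mathcal F=O(n)$ on $|u|\le u_0/2$.

*Periodicity.* On the real axis $\mathcal F$ is real and has period $T$. By the identity theorem, $\mathcal F(u+T)=\mathcal F(u)$ wherever both sides are defined. In the integral over $[0,T]$ that defines the $k$th Fourier coefficient of $\mathcal F$, we may thus move the contour to $\operatorname{Im}u=\pm u_0/4$. For $k\ne0$ the coefficient is
$$O[n\exp\{-|k|u_0(\log n)^2/4\}].$$
Summing over $k\neq 0$ shows that $\mathcal F(T/2)\to0$. So the likelihood ratio of $\mathbb P_{T/2}$ to $\mathbb P_0$ tends to one in $\mathbb P_0$-probability, and their total variation distance tends to zero.

*Admissibility and separation.* Let $\bar g=\sigma\int G_\xi=O_p(\sigma h^{d/2})$. The normalized pair $(H_u(\cdot+\bar g),\ \sigma G_\xi-\bar g)$ generates the same data. It satisfies A2, A3 and B2 with probability tending to one. This is because the Hölder norm of $\sigma G_\xi$ is $O_p(\sigma h^{-s}\sqrt{\log n})=o_p(1)$, while the cosine term has bounded Hölder norm of order $p$ and slope $O(\omega^{1-p})$.

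Since $\bar g=o_p(n^{-1/2})$ and $\omega\bar g=o_p(1)$, the targets at $u=0$ and $u=T/2$ are
$$\partial^jH_0(t_0)\pm\omega^{j-p}[1+o_p(1)]+o_p(n^{-1/2}).$$
Either $\omega^{j-p}$ is below the bound of Step 1, or it dominates the last term. As $1/\omega\asymp n^{-\alpha}(\log n)^{-4}$, we obtain the second term of (2), up to the stated logarithmic factor.

**Step 3: the term $q$.** Let $Y$ be binary. We may assume $d>4s$, since otherwise $q\le n^{-1/2}$ and Step 1 suffices. Take $h\asymp n^{-2/(4s+d)}$ and $\sigma=\epsilon h^s$, for a small constant $\epsilon$. Let $\chi$ be smooth and supported in $(-1,1)^d$, with $\sum_k\chi(x-k)^2=1$. With independent random signs $\xi_k$, put
$$g_\xi(z)=\sigma\sum_k\xi_k\chi(z/h-k),\qquad H_1(t)=\tfrac12+10^{-5}(t+10)^3,\qquad H_2=H_1+\tfrac12\sigma^2H_1''.$$
Compare the single model $(H_2,0)$ with the mixture of the models $(H_1,g_\xi)$.

At every $z$, the variable $g_\xi(z)$ is symmetric with variance $\sigma^2$. As $H_1$ is cubic, $\eta_\xi(x)=H_1[v+g_\xi(z)]-H_2(v)$ has mean zero over $\xi$ at every $x$. It is also $O(\sigma)$. With $\xi'$ an independent copy of $\xi$, one plus the chi-squared divergence equals $E(1+I)^n\le Ee^{nI}$, where
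$$I=\int\frac{\eta_\xi\,\eta_{\xi'}}{H_2(1-H_2)}\,f\,dx .$$
Split $I$ over the $h^{-d}$ cubes. Each piece has mean zero, is $O(\sigma^2h^d)$, and depends only on the signs at the corners of its cube. Sorting the cubes by the parities of their coordinates gives $2^d$ classes, within which the pieces are independent. Hölder's inequality and Hoeffding's lemma give
$$\log Ee^{nI}=O(n^2\sigma^4h^d)=O(\epsilon^4).$$
So the total variation distance is below $1/2$ for small $\epsilon$.

Normalizing $g_\xi$ shifts the link by $O_p(\sigma h^{d/2})=o_p(\sigma^2)$, and the normalized models satisfy Assumption A. The targets differ by $\frac12\sigma^2H_1^{(j+2)}(t_0)[1+o_p(1)]\asymp q$. ■

PROOF OF THEOREM 2(c). For the upper bound, let $\hat t$ minimize $|\hat H^{[0]}(t,w)-y|$ over a grid of mesh $1/n$ in $[-1,1]$, and estimate $\mathcal E(y,w)$ by $\hat H^{[1]}(\hat t,w)$. Since $\partial H\ge1/L$, the error in $\hat t$ is $O_p(b^p+q)$ in the first class and $O_p(b^p)$ in the second. The slope $\partial H$ is Hölder with exponent $\min(1,p-1)$, and $q\le b$. The additional error is therefore $O_p(b^{p-1}+q)$ and $O_p(b^{p-1})$ respectively.

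For the lower bound, take $j=1$ and $t_0=0$ above, and recall that $\mathcal E$ is unaffected by normalization. In Steps 1 and 2 the two links have the same value $1/2$ at $c_0$. The separation of their slopes is thus a separation of $\mathcal E(1/2,w_0)$. In Step 3 the two elasticities at $y=H_1(0)$ differ by
$$\tfrac12\sigma^2\big[H_1'''-(H_1'')^2/H_1'\big](0)+O(\sigma^4),$$
and the bracket equals $-6\times10^{-5}\neq0$. ■
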